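# Deterministic Linearity and Even Linearity Are Decidable for Deterministic Context-Free Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Even linear languages can be learned by a reduction to regular languages, so it is natural to ask whether a given language belongs to this class. We prove that this is decidable for the language of an arbitrary deterministic pushdown automaton. It is also decidable whether that language is linear of some fixed rate in the sense of Amar and Putzolu. The main step is a characterization, by left quotients, of those deterministic context-free languages that are accepted by a deterministic one-turn pushdown automaton. The characterization is decidable, which settles the one-turn case of Valiant's containment problem.

## 1 Introduction.

A grammatical inference method is designed for a class of languages, and it can succeed only if the target lies in that class. A characterization of the class is therefore most useful when it can be tested. For regular languages the model is the theorem of Stearns [15]: given a deterministic pushdown automaton (DPDA), one can decide whether the Nerode equivalence of its language has finite index.

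Amar and Putzolu introduced the even linear languages [1], and later the linear languages of any fixed rate [2]. Takada [16] reduced the learning of even linear languages to that of regular languages. Sempere and García [13] obtained such a reduction by folding each string. They also showed that a language is even linear iff it has finitely many quotients by left and right contexts of equal length, and that these quotients form a canonical grammar. If quotients can be compared, this gives a procedure that halts on even linear languages, but it gives no answer on the others. For arbitrary context-free grammars there is no decision procedure, by Greibach's general undecidability theorem [10].

For DPDAs, questions of this kind are called containment problems. Valiant [17] considered whether the language of a DPDA is accepted by a deterministic finite-turn automaton, and showed that this problem is at least as hard as regularity. The automata with a single turn accept the *deterministic linear* languages, which are the languages of linear LR(1) grammars [9]. Greibach [7] solved the one-turn problem for real-time automata that accept by final state and empty store. Sénizergues' equivalence algorithm [14] makes the general problem semidecidable, but does not recognize its negative instances. Bergsträßer and Ganardi [4] showed how to decide whether a deterministic rational relation is synchronous. There the tapes are aligned where reading begins, whereas even linearity requires alignment where reading ends.

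In the present work we prove the following for the language $L$ of an arbitrary DPDA. As far as we know, none of these results was available.

- $L$ is deterministic linear iff its minimal (infinite) automaton has no infinite periodic backward path through infinitely many states that ends in a state with a nonregular language (Theorem 1).
- It is decidable whether $L$ is deterministic linear (Theorem 2).
- It is decidable whether $L$ is even linear, or linear of any given rate. If so, its canonical grammar can be computed (Theorem 3).
- It is decidable whether $L$ is linear of some fixed rate (Theorem 4).

We give no complexity bounds, and we do not treat automata with several turns or general linear grammars.

Three earlier ideas are used. Lemmas 1 and 2 are versions of Stearns' argument for deleting stack segments [15]. Lemma 3 adapts the linear hull of Bell and Smertnig [3] from weighted automata to stack contents. The use of skew fields in automata problems is due to Harju and Karhumäki [8].

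## 2 Basic concepts and notation.

Let $\Sigma$ be a finite alphabet, $\lambda$ the empty string and $x^R$ the reversal of $x$. The left, right and two-sided quotients of $L\subseteq\Sigma^*$ are
$$x^{-1}L=\{w\mid xw\in L\},\qquad Lz^{-1}=\{w\mid wz\in L\},\qquad (x,z)L=\{w\mid xwz\in L\}.$$
For each of the three kinds, a language is regular iff it has finitely many quotients of that kind.

Let $k,l$ be coprime positive integers. A grammar has *rate* $k:l$ if each rule has one of the forms

- $A\to xBz$, where $x,z\in\Sigma^*$, $|x|=k$ and $|z|=l$;
- $A\to w$, where $w\in\Sigma^*$ and $|w|<k+l$.

A language has rate $k:l$ if such a grammar generates it. The *even linear* languages are those of rate $1:1$. The *excess* of a pair of strings is $\mathrm{ex}(x,z)=k|z|-l|x|$.

**Fact 1** *Fix any $c\ge0$. A language $L$ has rate $k:l$ iff there are finitely many quotients $(x,z)L$ with $|\mathrm{ex}(x,z)|\le c$.*

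For $c=0$ and rate $1:1$ this is [13, Theorem 3], and the general argument is the same. If $L$ has such a grammar and $\mathrm{ex}(x,z)=0$, then $(x,z)L$ is the union of the languages of the nonterminals $B$ with $S\Rightarrow^*xBz$. Conversely, the quotients of excess $0$ are the nonterminals of the *canonical grammar*. Its rules, of the two forms above, are $K\to xK'z$ for $K'=(x,z)K$ and $K\to w$ for $w\in K$. The value of $c$ is irrelevant, because a quotient of bounded excess arises from one of excess $0$ by a further quotient by strings of bounded length.

It follows that the languages of a given rate include the regular ones. They are closed under Boolean operations, letter-to-letter morphisms and inverses of such morphisms.

A DPDA has a set of states $Q$ and a stack alphabet $\Gamma$. A configuration is written $q\gamma$, with the top of the stack on the left. If $c=q\alpha$, then $c\gamma$ denotes $q\alpha\gamma$. The *mode* of $qX\gamma$ is $qX$. Moves have the form $qX\xrightarrow{a}r\alpha$ with $a\in\Sigma\cup\{\lambda\}$. There is at most one move for each mode and each $a$, and a mode with a $\lambda$-move has no other move. We write $c\xrightarrow{w}c'$ for a computation that reads $w$, and $c\to^*c'$ if there is one for some $w$.

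Some modes are final, and $L(c)$ is the set of strings that lead from $c$ to a configuration with a final mode. The initial configuration has one stack symbol. "Reachable", without qualification, means reachable from it. The DPDA is *one-turn* if no computation from the initial configuration lengthens the stack after having shortened it.

By standard constructions (see [10, Chapter 10]), every DPDA can be put in the following *normal form*.

- Every $\lambda$-move pops, and final modes have no $\lambda$-move.
- A mode without a $\lambda$-move has a move for every letter, which replaces the top symbol by at most two symbols.
- No reachable configuration has an empty stack.

In normal form, $c\xrightarrow{w}c'$ implies $w^{-1}L(c)=L(c')$. Let $[q\alpha r]=\{w\mid q\alpha\xrightarrow{w}r\}$. We identify languages with their characteristic series in the ring $\mathbb Q\langle\langle\Sigma\rangle\rangle$ of noncommutative power series. Determinism then gives
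$$L(q\alpha\gamma)=L(q\alpha)+\sum_{r\in Q}[q\alpha r]\,L(r\gamma).\tag{1}$$

We use the following known results.

- Equivalence [14] and regularity [15] are decidable for DPDAs.
- The sets $\{\alpha\mid rX\to^*q\alpha\}$ and $\{\alpha\mid q\alpha\to^*r\}$ are effectively regular [5].
- A context-free grammar without useless symbols generates a regular language if it has no derivation $A\Rightarrow^*yAz$ with $y,z\in\Sigma^+$ [6].
- For every finite alphabet $\Sigma$, the ring $\mathbb Q\langle\langle\Sigma\rangle\rangle$ is a subring of a skew field $D$, the Malcev–Neumann field of a suitably ordered free group [11].

## 3 A characterization of the deterministic linear languages.

The characterization uses the following notion, which depends only on the language.

**Definition 1.** A *ray* in $L$ is a sequence $K_0,K_1,\dots$ of left quotients of $L$, with infinitely many distinct members, for which there is a string $v$ such that $v^{-1}K_{n+1}=K_n$ for all $n$. The ray *ends* in $K_0$.

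We will show that a deterministic context-free language is deterministic linear iff all its rays end in regular languages. The difficulty is that a given DPDA may make many turns whose outcome does not matter, and whether it matters may depend on the whole stack. We will separate the two situations by a regular set of configurations.

For $\beta\in\Gamma^*$, let $\mathrm{pop}_\beta$ be the partial map on $Q$ that sends $p$ to $r$ when $p\beta\xrightarrow{\lambda}r$. Call $\beta$ *stable* if $\mathrm{pop}_\beta$ is idempotent. If $N\ge|Q|$, every $N!$-th power is stable. The first lemma does not need the normal form.

**Lemma 1** *If $\beta$ is stable and $n\ge2m+2$, then $L(q\alpha\beta^n\gamma)$ and $L(q\alpha\beta^{n+1}\gamma)$ contain the same strings of length at most $m$. Hence, if this sequence of languages has finitely many distinct members, it is eventually constant.*

*Proof*

Let $|w|\le m$, and follow the computation on $w$ from $q\alpha\beta^n\gamma$ as far as it goes. If it never removes all of $\alpha\beta^n$, it passes through the same modes as the computation from $q\alpha\beta^n\beta\gamma$.

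Otherwise, two consecutive copies of $\beta$ are removed without reading input. By stability, the second is removed by a computation $p\beta\xrightarrow{\lambda}p$. Repeating this part gives the computation from $q\alpha\beta^{n+1}\gamma$, which visits the same set of modes at each input position.

For the last statement, take $m$ large enough to distinguish the finitely many members. ∎

From now on $M$ is a DPDA in normal form and $L$ is its language. We compute a morphism $\theta$ from $\Gamma^*$ to a finite monoid such that $\theta(\alpha)$ determines $\mathrm{pop}_\alpha$ and the truth of all statements $rX\to^*q\alpha$ and $q\alpha\to^*r$. In particular, $\theta(\alpha)$ determines whether $q\alpha$ is reachable, and $\beta$ is stable whenever $\theta(\beta)$ is idempotent.

**Definition 2.** A *cycle* is a triple $(q,\beta,\gamma)$ such that $q\gamma$ is reachable, $\beta\ne\lambda$, $q\beta\to^*q$, $\theta(\beta)$ is idempotent and $\theta(\beta\gamma)=\theta(\gamma)$. It is an *obstruction* if $L(q\gamma)$ is not regular and the languages $L(q\beta^n\gamma)$, $n\ge0$, are not all equal.

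For a cycle, all the configurations $q\beta^n\gamma$ are reachable. Next we express the regularity of a configuration by equations.

**Definition 3.** A *reduction* for the mode $rX$ is a pair
$$(c,c')=(p\alpha_1\beta_0\beta\alpha_2,\ p\alpha_1\beta_0\alpha_2)$$
such that $rX\to^*c$, $\beta\ne\lambda$, and $\theta(\beta_0)=\theta(\beta)$ is idempotent. A string $\delta\in\Gamma^*$ is *good for* $rX$ if $L(c\delta)=L(c'\delta)$ for every such reduction.

In a reduction we also have $rX\to^*c'$. By Ramsey's theorem there is an $h\ge2$ such that every configuration of height at least $h$ that is reachable from $rX$ is the first component of a reduction for $rX$.

**Lemma 2** *$L(q\gamma)$ is regular iff, whenever $\gamma=\alpha X\delta$ and $q\alpha\to^*r$, the string $\delta$ is good for $rX$.*

*Proof*

- Necessary condition. The language $L(rX\delta)$ is a left quotient of $L(q\gamma)$, so it is regular. Take a reduction for $rX$ and put $c_n=p\alpha_1\beta_0\beta^n\alpha_2$. Every $c_n$ is reachable from $rX$, so there are finitely many languages $L(c_n\delta)$. By Lemma 1, $L(c_n\delta)=L(c_{n+1}\delta)$ for some $n$.

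  Let $p\alpha_1\beta_0\to^*p'$. As $\theta(\beta_0\beta^n)=\theta(\beta_0)$, we have $p\alpha_1\beta_0\beta^n\xrightarrow{w}p'$ for some $w$. Taking quotients by $w$ gives $L(p'\alpha_2\delta)=L(p'\beta\alpha_2\delta)$. This holds for every such $p'$, so (1) gives $L(c_0\delta)=L(c_1\delta)$.

- Sufficient condition. Every nonempty left quotient of $L(q\gamma)$ has the form $L(c\delta)$, where $\gamma=\alpha X\delta$, $q\alpha\to^*r$ and $rX\to^*c$. By applying reductions we may take $c$ of height less than $h$. This leaves finitely many quotients. ∎

Call a subset of $\Gamma^*$ *equational* if it has the form
$$\{\delta\mid L(c\delta)=L(c'\delta)\text{ for all }(c,c')\in\mathcal E\},$$
where $\mathcal E$ is any set of pairs of configurations. The strings that are good for a mode form an equational set. Such sets need not be regular, but a finite automaton can resolve any disjunction between them, in the following sense.

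**Lemma 3** *There is an equivalence $\approx$ on $\Gamma^*$ with finitely many classes, all regular, such that:*

- *$\delta\approx\delta'$ implies $\theta(\delta)=\theta(\delta')$;*
- *a class contained in the union of two equational sets is contained in one of them.*

*Proof*

Let $\Lambda(\delta)\in D^{|Q|+1}$ be the column vector with entries $1$ and $L(r\delta)$, $r\in Q$. By (1), $\Lambda(X\delta)=A_X\Lambda(\delta)$ for a matrix $A_X$ independent of $\delta$. Also by (1), every equational set is $\Lambda^{-1}(V)$ for a subspace $V$ of the right vector space $D^{|Q|+1}$.

Since $D$ is infinite, a subspace contained in a finite union of subspaces is contained in one of them. Call the maximal subspaces of a finite union its *components*. When a finite union strictly decreases, the list of its numbers of components, from the highest dimension down, decreases lexicographically. Finite unions are also closed under intersection. So for each $m\in\theta(\Gamma^*)$ there is a least finite union $W_m$ containing $S_m=\{\Lambda(\delta)\mid\theta(\delta)=m\}$.

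The inverse image of $W_{\theta(X)m}$ under $A_X$ is a finite union of subspaces containing $S_m$, so it contains $W_m$. Hence, for each component $Z$ of $W_m$, we can fix a component $Z'$ of $W_{\theta(X)m}$ with $A_XZ\subseteq Z'$. Let $X$ send $(m,Z)$ to $(\theta(X)m,Z')$, and start from $(1,Z_0)$, where $Z_0$ is a component of $W_1$ containing $\Lambda(\lambda)$.

This is a deterministic finite automaton that reads stacks from the bottom. If $\delta$ leads to $(m,Z)$, then $\theta(\delta)=m$ and $\Lambda(\delta)\in Z$. Put $\delta\approx\delta'$ if both lead to the same state.

Suppose that the class of $(m,Z)$ is contained in $\Lambda^{-1}(V\cup V')$. Then $S_m$ is covered by $V$, $V'$ and the components of $W_m$ other than $Z$. By minimality, these subspaces cover $Z$. Hence $Z\subseteq V$ or $Z\subseteq V'$. ∎

We will need only the existence of $\approx$, not a way to compute it. It provides the announced separation.

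**Lemma 4** *If $M$ has no obstruction, there is a regular set $U$ of configurations such that:*

- *$L(c)$ is regular for every $c\in U$;*
- *$L(q\beta\gamma)=L(q\gamma)$ for every cycle $(q,\beta,\gamma)$ with $q\beta\gamma\notin U$.*

*Proof*

Let $U$ consist of the configurations $q\gamma$ such that, whenever $\gamma=\alpha X\delta$ and $q\alpha\to^*r$, every $\delta'\approx\delta$ is good for $rX$. The complement of $U$ is a finite union of products of regular sets. The first property follows from Lemma 2.

Let $(q,\beta,\gamma)$ be a cycle with $q\beta\gamma\notin U$. Write $\beta\gamma=\alpha X\delta$, where $q\alpha\to^*r$ and some member of the class of $\delta$ is not good for $rX$. For every $\delta'\approx\delta$ we have $\theta(\alpha X\delta')=\theta(\gamma)$, so $(q,\beta,\alpha X\delta')$ is a cycle. It is not an obstruction, so one of the following holds:

1. $L(q\alpha X\delta')$ is regular, and then $\delta'$ is good for $rX$ by Lemma 2;
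2. the languages $L(q\beta^n\alpha X\delta')$, $n\ge0$, are all equal.

Thus the class of $\delta$ is covered by two equational sets: the strings that are good for $rX$, and those satisfying condition 2. It is not contained in the first, so it is contained in the second. Taking $\delta'=\delta$ gives $L(q\beta\beta\gamma)=L(q\beta\gamma)$. The quotient by a string of $[q\beta q]$ gives $L(q\beta\gamma)=L(q\gamma)$. ∎

The next lemma shows that a finite device can follow $M$ until it enters $U$.

**Lemma 5** *Suppose that $M$ has no obstruction. There is a nondeterministic finite transducer $T$, each of whose transitions reads one letter and writes at most one symbol of $\Gamma$, with the following properties. Some states are labelled by modes of $M$, and some labelled states are marked, so that:*

*(i) If a path from an initial state reads $x$, writes $\gamma^R$ and ends in a state labelled $qX$, then $L(qX\gamma)=x^{-1}L$. If that state is marked, this language is regular.*

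*(ii) Every string either has a prefix that leads to a marked state, or leads to a state labelled by a mode without a $\lambda$-move.*

*Proof*

Let $J$ be the set of configurations $q\beta\gamma$ such that $(q,\beta,\gamma)$ is a cycle. It is regular, since for $\beta\ne\lambda$ being a cycle depends only on $q$, $\theta(\beta)$ and $\theta(\gamma)$. Define a nondeterministic pushdown automaton $M'$ that starts like $M$ and acts on a configuration $c$ as follows.

- If $c\in U$, it halts.
- If $c\in J\setminus U$, it chooses a cycle with $c=q\beta\gamma$ and *jumps* to $q\gamma$.
- Otherwise it makes a move of $M$.

To implement this, annotate each stack symbol with the state reached by a finite automaton on the stack below it. The mode of $M'$ then shows which case applies, and the annotation gives the $\theta$-image of the stack below. A jump is a sequence of popping $\lambda$-moves through auxiliary states, which accumulate $\theta(\beta)$ and check the cycle conditions at the last pop. We call the states of $M$ the *main* states of $M'$.

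Each jump can be replaced by a computation $q\beta\to^*q$ of $M$, and by Lemma 4 it preserves the language. So a configuration with a main state that $M'$ reaches on $x$ is reachable in $M$ and has language $x^{-1}L$. Moreover, jumps and $\lambda$-moves shorten the stack. Hence on every input some computation of $M'$ either enters $U$, or reads the whole input and reaches a mode in which $M$ has no $\lambda$-move.

*Claim.* If $pX$ is the mode of a reachable configuration of $M'$, then the languages $[pXq]$ of $M'$ are regular.

Consider the usual grammar whose nonterminals are these triples, with its useless symbols removed. Suppose that it has a derivation $[pXq]\Rightarrow^*y[pXq]z$ with $y\in\Sigma^*$ and $z\in\Sigma^+$. Then $M'$ has computations $pX\xrightarrow{y}pX\beta$, $pX\to^*q$ and $q\beta\xrightarrow{z}q$. So, for some $\gamma$, it reaches $q\beta^n\gamma$ for every $n$.

Since $z\ne\lambda$, the computation $q\beta\xrightarrow{z}q$ contains a move of $M$. Before the first such move it only pops. Thus $\beta=\beta''\beta'$, where $q\beta''\to^*r$, and the move is made from $r\beta'$. Put $\mu=\beta'\beta''$. Then $r\mu\to^*r$ in $M'$, and $M'$ reaches $r\mu^n\beta'\gamma$ for every $n$. These configurations have the same mode as $r\beta'$, so none of them is in $J$.

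Now erase the annotations. Since $r$ is a main state, $r\mu\to^*r$ also holds in $M$. Choose $j\ge1$ with $\theta(\mu^j)$ idempotent. Then $(r,\mu^j,\mu^j\beta'\gamma)$ is a cycle, so $r\mu^{2j}\beta'\gamma\in J$. This contradiction and [6] prove the claim.

To build $T$, take the reachable modes of $M'$ as states, starting from the initial one.

- For a move $pX\xrightarrow{a}p'Y$, read $a$ and go to $p'Y$.
- For a move $pX\xrightarrow{a}p'YZ$, read $a$. Then either write $Z$, without its annotation, and go to $p'Y$, or read a string of some $[p'Yp'']$ and go to $p''Z$.

By the claim, the last option needs only finitely many further states.

Each path between modes describes a computation of $M'$. Conversely, take a computation of $M'$ from the initial configuration that ends with a nonempty stack. Cut it at the moments when the height is at most every later height. Each piece is one of the steps above, so the computation is described by a path.

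Label each mode that has a main state by the underlying mode of $M$, and mark it if it indicates membership in $U$. Transitions that read nothing write nothing, so they can be absorbed into the preceding transition or into the set of initial states. Properties (i) and (ii) now follow from those of $M'$. ∎

The one-turn automaton that we construct has a special shape, which will be useful in Section 4.

**Definition 4.** A *deterministic two-tape automaton* $B$ over alphabets $\Omega,\Sigma$ has a finite set of states $P$, partitioned into $P_1$ and $P_2$, and an initial state. A state of $P_1$ reads the next symbol of the first tape, over $\Omega$. A state of $P_2$ reads the next symbol of the second tape, over $\Sigma$. There is exactly one transition for each such symbol. If a state $p$ finds its tape exhausted, $B$ accepts iff the unread part of the other tape belongs to a given regular language $E_p$.

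A *two-phase acceptor* consists of a complete deterministic finite automaton $A$ over $\Sigma$, with a set of *turning* states, and such a $B$, where $\Omega$ is the set of transitions of $A$. If no prefix of the input $w$ leads $A$ to a turning state, then $A$ decides on $w$. Otherwise let $w=xv$, where $x$ is the shortest such prefix, and let $\hat x\in\Omega^*$ be the sequence of transitions taken on $x$. Then $w$ is accepted iff $B$ accepts $(\hat x^R,v)$.

**Theorem 1** *Let $M$ be a DPDA in normal form with language $L$. The following are equivalent.*

*(a) $L$ is accepted by a one-turn DPDA.*

*(b) Every ray in $L$ ends in a regular language.*

*(c) $M$ has no obstruction.*

*(d) $L$ has a two-phase acceptor.*

*Proof*

- (a) implies (b). Let $M_1$ be a one-turn DPDA for $L$ with $N$ modes, and put $e=(N!)^2$. Suppose that a ray $K_0,K_1,\dots$, with string $v$, ends in a nonregular language. Clearly $v\ne\lambda$. Choose $x_n$ with $x_n^{-1}L=K_n$.

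  Since $K_0\ne\emptyset$, $M_1$ reads all of $x_nv^n$. It does not shorten the stack while doing so. Otherwise only finitely many configurations would be reachable afterwards, and $K_0$ would be regular. So, on this input, the mode after a copy of $v$ determines the computation on the next copy. Hence the configurations just after $x_nv^{N+ie}$, for $N+ie\le n$, have the form $qY\beta^i\gamma$, where $q,Y,\beta,\gamma$ do not depend on $i$ and $\beta$ is an $N!$-th power. Their languages are $K_{n-N-ie}$.

  Given $j$ and $m$, take $i=2m+2$ and $n=j+N+(i+1)e$. By Lemma 1, $K_{j+e}$ and $K_j$ agree on the strings of length at most $m$. Hence $K_{j+e}=K_j$ for all $j$, which is impossible in a ray.

- (b) implies (c). Let $(q,\beta,\gamma)$ be an obstruction, $K_n=L(q\beta^n\gamma)$ and $v\in[q\beta q]$. The $K_n$ are left quotients of $L$, and $v^{-1}K_{n+1}=K_n$. If there were finitely many of them, the sequence would be eventually constant by Lemma 1. Taking quotients by $v$, it would be constant. So it is a ray with a nonregular end.

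- (c) implies (d). We may assume that $L$ is not regular. Let $A$ be the subset automaton of the transducer $T$ of Lemma 5. A subset is turning if it contains a marked state. It is accepting if it contains a state labelled by a final mode. By (i) and (ii), $A$ is correct on the inputs that meet no turning state.

  Suppose that $A$ first turns after $x$. By (i), $x\ne\lambda$, so the first symbol of $\hat x^R$ shows the turning subset. The automaton $B$ picks a marked state in it, labelled $qY$, say. While reading $\hat x^R$, it can trace a path of $T$ backwards, choosing by a fixed rule a transition from the preceding subset. In this way it obtains, on demand and from top to bottom, a stack $\gamma$ such that $L(qY\gamma)=x^{-1}L$. This language is regular.

  Now $B$ simulates $M$ from $qY\gamma$ on its second tape. Its finite control holds a mode $rX$ and a configuration $c$ of height less than $h$. The invariant is that $Y\gamma=\alpha X\delta$, $q\alpha\to^*r$, $rX\to^*c$, and the rest of the input has to be tested for membership in $L(c\delta)$. Initially $c=rX=qY$.

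  Moves of $M$ are applied to $c$. If its height reaches $h$, a reduction for $rX$ is applied, which preserves the language by Lemma 2. If its stack empties in state $r'$, then $B$ fetches the top symbol $X'$ of $\delta$ and replaces both $rX$ and $c$ by $r'X'$; it rejects if $\delta=\lambda$. All $\lambda$-moves pop, so the work between two readings is finite. At the end of the second tape, $B$ accepts iff the mode of $c$ is final.

- (d) implies (a). A DPDA pushes $\hat x$ while simulating $A$, and then pops it while simulating $B$. The tests $E_p$ on the rest of the input are made in the finite control. Those on the rest of the stack are made through finite annotations written while pushing. ∎

The characterization can be tested.

**Theorem 2** *It is decidable whether the language of a given DPDA is accepted by a one-turn DPDA. If it is, a two-phase acceptor and a one-turn DPDA for it can be computed.*

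*Proof*

Put the automaton in normal form and run two searches in parallel. The first enumerates the two-phase acceptors, converts each into a DPDA, and tests it for equivalence with $M$.

The second enumerates triples $(q,\beta,\gamma)$, together with a number $n$ and a string $w$. It checks that the triple is a cycle, that $L(q\gamma)$ is not regular, and that $w$ belongs to exactly one of $L(q\gamma)$ and $L(q\beta^n\gamma)$. All these checks are effective, and the search succeeds iff there is an obstruction.

By Theorem 1, exactly one search succeeds. ∎

**Example**

With all exponents positive, the language
$$\{a^nb^nca^ib^jd\}\cup\{a^ib^jca^nb^ne\}$$
is deterministic and linear. Its left quotients by $a^{m+1}b$, $m\ge0$, form a ray with $v=b$ and a nonregular end. So no one-turn DPDA accepts it.

## 4 Deciding even linearity.

Fix a rate $k:l$, and call a pair *balanced* if its excess lies between $-kl$ and $kl$. We first show that the previous section applies.

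**Lemma 6** *A deterministic context-free language of rate $k:l$ has a two-phase acceptor.*

*Proof*

Suppose that $(q,\beta,\gamma)$ is an obstruction, and let $v\in[q\beta q]$. Then $v\ne\lambda$, because the languages $L(q\beta^n\gamma)$ are not all equal. Every $q\beta^n\gamma$ is reachable, so arbitrarily long strings lead to $q\gamma$. These strings form a context-free language, so their lengths form an infinite, ultimately periodic set.

Hence there is a constant $c$ such that, for every $z$, some $x$ leading to $q\gamma$ satisfies $|\mathrm{ex}(x,z)|\le c$. Then $L(q\gamma)z^{-1}=(x,z)L$. By Fact 1, $L(q\gamma)$ has finitely many right quotients. So it is regular, a contradiction. Theorem 1 gives the result. ∎

Let $(A,B)$ be a two-phase acceptor for $L$, and let $R\subseteq\Omega^*\times\Sigma^*$ be the relation accepted by $B$. By a product with a finite automaton, we may assume that $B$ accepts only pairs whose first component is some $\hat x^R$ as in Definition 4. We also assume that all states of $B$ are reachable.

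Write $f_p(s,v)=1$ if $B$ accepts $(s,v)$ from state $p$, and $f_p(s,v)=0$ otherwise. The languages
$$K_1(p,s,t)=\{u\mid f_p(us,t)=1\},\qquad K_2(p,s,t)=\{v\mid f_p(s,vt)=1\}$$
are regular, since the content of one tape is fixed. Let $\mathcal K_i$ be the family of all $K_i(p,s,t)$ with $(s,t)$ balanced.

**Lemma 7** *$L$ has rate $k:l$ iff $\mathcal K_1$ and $\mathcal K_2$ are finite.*

*Proof*

Put $\hat L=\{s^Rv\mid(s,v)\in R\}$. Let $\pi$ send each transition in $\Omega$ to its letter and fix $\Sigma$. Then $\hat L$ is the intersection of $\pi^{-1}(L)$ with a regular language, and $L$ is the union of $\pi(\hat L)$ with a regular language. So $L$ has rate $k:l$ iff $\hat L$ has.

For $s\in\Omega^*$ and $t\in\Sigma^*$,
$$(s^R,t)\hat L=\{u^Rv\mid(us,vt)\in R\}.$$
This quotient determines every $K_i(p,s,t)$: prefix the two tapes with the labels of a path to $p$. Conversely, these languages determine the quotient: run $B$ on $(u,v)$ until one of the two strings is used up. So $\mathcal K_1$ and $\mathcal K_2$ are finite iff there are finitely many balanced quotients of this form.

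It remains to see that there are then finitely many other balanced quotients $(x,z)\hat L$. If such a quotient is nonempty, either $x$ contains a letter of $\Sigma$ or $z$ contains a letter of $\Omega$. In the first case $x=s^Rx'$ with $s\in\Omega^*$ and $x'\in\Sigma^+$, and $z\in\Sigma^*$. Some suffix $t$ of $z$ makes $(s,t)$ balanced, and $(x,z)\hat L$ is a two-sided quotient of $(s^R,t)\hat L\cap\Sigma^*$. This last language belongs to $\mathcal K_2$, and finitely many regular languages have finitely many two-sided quotients. The second case is symmetric. Fact 1 completes the proof. ∎

We now turn this finiteness condition into a condition on the loops of $B$.

**Definition 5.** A *loop* at $p$ is a pair $(u,y)$ read along a path of $B$ from $p$ to $p$. For such a loop, put
$$\Delta_1(p,u)=\{(s,v)\mid f_p(us,v)\ne f_p(s,v)\},\qquad \Delta_2(p,y)=\{(s,v)\mid f_p(s,yv)\ne f_p(s,v)\}.$$

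A string $y\in\Sigma^*$ induces a partial map on $P_2$, by the paths that read $y$ and stay in $P_2$. It also has an image in the syntactic monoid of each $E_r$, $r\in P_1$. Together these define a morphism to a finite monoid. We call $y$ *idempotent* if its image is. Idempotent strings over $\Omega$ are defined symmetrically.

If $y$ is idempotent, then for all $p,s,v$,
$$f_p(s,y^nv)=f_p(s,y^{n+1}v)\quad\text{for } n\ge|s|+2.\tag{2}$$
Indeed, the run visits $P_1$ at most $|s|+1$ times. So some copy of $y$ is either read by a path that stays in $P_2$, or lies entirely in the part tested by some $E_r$. That copy can be doubled.

**Lemma 8** *$\mathcal K_2$ is finite iff, for every loop $(u,y)$ at any state $p$ with $y$ idempotent, the excess is bounded above on $\Delta_2(p,y)$. Symmetrically, $\mathcal K_1$ is finite iff, for every loop with $u$ idempotent, the excess is bounded below on $\Delta_1(p,u)$.*

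*Proof*

It suffices to prove the first statement.

- Necessary condition. Choose $e\ge1$ such that $y^e$ and $y^{2e}$ are syntactically equivalent for every member of $\mathcal K_2$. Let $\mathrm{ex}(s,v)\ge le|u|$. Then $v=v't$ with $(u^es,t)$ balanced. Using $K_2(p,u^es,t)$ in the middle equality, we get for all $n\ge0$
  $$f_p(s,v)=f_p(u^es,y^ev't)=f_p(u^es,y^{(n+1)e}v't)=f_p(s,y^{ne}v).$$
  The same argument for $yv$ gives $f_p(s,yv)=f_p(s,y^{ne+1}v)$. By (2), $(s,v)\notin\Delta_2(p,y)$.

- Sufficient condition. For each state $p$ that has a loop with nonempty second component, fix one such loop whose second component $y_p$ is idempotent. A suitable power of any of them will do. Let the integer $C\ge0$ be greater than the excess of every pair in the finitely many sets $\Delta_2(p,y_p)$.

  We claim that every loop $(u,y)$ at $p$, with $y$ nonempty and idempotent, satisfies
  $$f_p(us,v)=f_p(s,v)\quad\text{whenever }\mathrm{ex}(us,v)\ge C.\tag{3}$$
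  By the choice of $C$, neither side changes if $v$ is replaced by $v'=y_p^nv$. For large $n$ we have $(us,v')\notin\Delta_2(p,y)$. Then $f_p(us,v')=f_p(us,yv')=f_p(s,v')$, which proves (3).

  Let $K=K_2(q,s,t)$ with $(s,t)$ balanced. Let $w$ be a string whose prefixes give pairwise distinct left quotients of $K$. We bound $|w|$ independently of $q,s,t$.

  Run $B$ from $q$ on $(s,w)$. If it stops in a state $r\in P_1$, the unread part of $w$ is shorter than the number of left quotients of $E_r$. It remains to bound the part that is read.

  Just before the $j$-th letter of $w$ is read, let $p_j$ be the state and $s_j$ the unread part of $s$. The corresponding quotient of $K$ is $K_2(p_j,s_j,t)$, so the pairs $(p_j,s_j)$ are distinct. Hence, for $j>|P|(C+kl)$, at least $C+kl$ symbols of $s$ have been consumed, and $\mathrm{ex}(s_j,t)\ge C$.

  If there were sufficiently many such indices, Ramsey's theorem would give two of them, $i<j$, such that $p_i=p_j$ and the factor $w_i\cdots w_{j-1}$ is idempotent. Then (3) would give $K_2(p_i,s_i,t)=K_2(p_j,s_j,t)$, a contradiction.

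  So $|w|$ is bounded. Every left quotient of $K$ is reached by a string like $w$, namely a shortest one. The minimal automata of the members of $\mathcal K_2$ therefore have bounded size, and $\mathcal K_2$ is finite. ∎

To detect a failure of this condition, we need a finite proof that the excess is unbounded. Direct pumping does not provide one, since membership in $\Delta_2(p,y)$ involves two runs whose heads move differently. We use linear algebra instead.

**Lemma 9** *From $B,p,y,k,l$ one can compute a number $C$ such that, if the excess is bounded above on $\Delta_2(p,y)$, then it is bounded by $C$. The symmetric statement holds for $\Delta_1(p,u)$.*

*Proof*

Put $g(s,v)=f_p(s,yv)-f_p(s,v)$, so that $\Delta_2(p,y)$ is the support of $g$. Each term is computed by a deterministic two-tape automaton, the first of which keeps $y$ in its finite control. Attach deterministic automata for the tests $E_r$, entered by guessing that a tape is exhausted. Each accepted pair then has exactly one accepting path. So $g$ is computed by an automaton with weights in $\mathbb Q$, each transition of which reads one symbol of one tape. Let $N$ be its number of states. We show that $C=kN^2$ works.

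Let $\xi$ and $\eta$ be its initial row and final column. Let $A_\omega$ be its transition matrix for $\omega\in\Omega$. Let $H$ be the matrix of its second-tape transitions, whose entries are linear combinations of letters of $\Sigma$.

Let $D(\tau)$ be the skew field of fractions of the polynomial ring $D[\tau]$ in a central variable. It embeds in the skew field of Laurent series in $\tau$. The degree of polynomials extends to $D(\tau)$, with $\deg0=-\infty$ and
$$\deg(ab)=\deg a+\deg b,\qquad \deg(a+b)\le\max(\deg a,\deg b).$$
The matrix $I-\tau^kH$ is invertible over the Laurent series, hence over $D(\tau)$. Call its inverse $F$. Define a morphism $\nu$ on $\Omega^*$ by $\nu(\omega)=\tau^{-l}A_\omega F$. Expanding $F$ gives
$$G(s):=\xi F\,\nu(s)\,\eta=\sum_v g(s,v)\,v\,\tau^{\mathrm{ex}(s,v)}.$$

Suppose that the support of $g$ is nonempty and has maximum excess $m$. Then each $G(s)$ is a Laurent polynomial, whose degree is the greatest excess of a pair $(s,v)$ in the support. Choose a shortest $s=\omega_1\cdots\omega_n$ with $\deg G(s)=m$.

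We claim that $n<N$. Otherwise the $N+1$ rows $\xi F\nu(\omega_1\cdots\omega_i)$, $0\le i\le N$, satisfy a nontrivial linear relation with left coefficients $c_i\in D(\tau)$. Let $j$ be the largest index for which $\deg c_j$ is maximal. Multiplying on the right by $\nu(\omega_{j+1}\cdots\omega_n)\eta$ gives
$$\sum_{i=0}^N c_i\,G(\omega_1\cdots\omega_i\,\omega_{j+1}\cdots\omega_n)=0.$$
The term $i=j$ has degree $\deg c_j+m$. A term with $i>j$ has smaller degree because $\deg c_i<\deg c_j$. A term with $i<j$ has smaller degree because its string is shorter than $s$. The sum therefore cannot vanish, which proves the claim.

For this $s$, the function $v\mapsto g(s,v)$ has finite support. It is computed by a weighted automaton over $\mathbb Q$ with at most $N(n+1)\le N^2$ states. Let $v$ be a longest string in its support. The values on the products of a prefix and a suffix of $v$ form a triangular matrix of order $|v|+1$ with nonzero diagonal. Its rank is at most the number of states. So $|v|<N^2$ and $m\le kN^2$. ∎

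We can now make the characterization of [13] effective.

**Theorem 3** *Given a DPDA and a rate $k:l$, it is decidable whether its language has that rate, and if so the canonical grammar can be computed. In particular, it is decidable whether the language of a DPDA is even linear.*

*Proof*

Apply Theorem 2. If $L$ has no two-phase acceptor, the answer is negative by Lemma 6. Otherwise take one, prepare it as above, and run two searches in parallel.

The first computes the quotients $(x,z)L$ with $|x|=kn$ and $|z|=ln$, for $n=0,1,\dots$. They are effectively deterministic context-free [10], so they can be compared. The search stops when some $n$ brings no new quotient, and then it returns the canonical grammar. By Fact 1, it stops iff $L$ has rate $k:l$.

The second enumerates loops $(u,y)$ of $B$, at any state $p$, together with pairs $(s,v)$. It stops if $y$ is idempotent and $(s,v)$ is a member of $\Delta_2(p,y)$ beyond the bound of Lemma 9, or if the symmetric condition holds for $u$. By Lemmas 7, 8 and 9, it stops iff $L$ does not have rate $k:l$. ∎

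The rate need not be known in advance. Semenov [12] proved that a language with two different rates is regular. For a DPDA we can compute the only rate that needs to be tried besides $1:1$.

**Theorem 4** *It is decidable whether the language of a given DPDA has some rate $k:l$, and if so one such rate can be computed.*

*Proof*

If $L$ has no two-phase acceptor, it has no rate. If it has rate $1:1$, we are done. Otherwise, by Lemmas 7 and 8, one of the sets considered in Lemma 8 is nonempty. By symmetry, suppose that it is $\Delta_2(p,y)$, for a loop $(u,y)$ with $y$ idempotent. These sets do not depend on the rate.

For every $j\ge1$, the set $\Delta_2(p,y^j)$ is also nonempty. Otherwise $f_p(s,v)=f_p(s,y^{jn}v)$ and $f_p(s,yv)=f_p(s,y^{jn+1}v)$ for all $s,v,n$, and (2) would make $\Delta_2(p,y)$ empty. So there is a loop $(u,y)$ with both components idempotent and with a pair $(s,v)\in\Delta_2(p,y)$. We find one by search.

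For every $n$,
$$(u^ns,y^nv)\in\Delta_2(p,y)\qquad\text{and}\qquad(u^ns,y^{n+1}v)\in\Delta_1(p,u).$$
If $L$ has rate $k:l$, Lemmas 7 and 8 give both $\mathrm{ex}(u,y)\le0$ and $\mathrm{ex}(u,y)\ge0$. Thus $k|y|=l|u|$. Since $y\ne\lambda$, there is at most one candidate, and Theorem 3 tests it. ∎

**Example**

Let $x,z$ range over $\{a,b\}^*$. For the language $\{xcx^R\}$, the automaton $B$ essentially tests $s=v$. All the sets $\Delta_i$ have bounded excess at rate $1:1$, and the language is even linear.

For $\{xcx^Rz\}$, it tests whether $s$ is a prefix of $v$. At the comparing state $p$ there is a loop $(a,a)$, and $\Delta_2(p,a)$ contains $(b,b^n)$ for every $n\ge1$. So this language has no rate, although the prefix relation is synchronous in the sense of [4].

## 5 Application to the learning problem.

In the scheme of [13], the data are folded by a map $\sigma$ that pairs the first letter of a string with the last, the second with the last but one, and so on. A learner for regular languages is run on the folded data, and its hypothesis is unfolded into a grammar. If that learner identifies the regular languages in the limit from complete presentations, the scheme identifies $L$ exactly when $\sigma(L)$ is regular, that is, when $L$ is even linear. Pairing $k$ letters on the left with $l$ letters on the right gives the same scheme for rate $k:l$.

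For a language specified by a DPDA, Theorems 3 and 4 therefore decide whether any of these schemes can succeed, and they select a folding that does. They also allow each hypothesis to be checked against the specification.

**Theorem 5** *Given a DPDA $M$ and a grammar $G$ of some rate $k:l$, it is decidable whether $L(M)=L(G)$. If the languages differ, a string on which they differ can be computed.*

*Proof*

Apply Theorem 3. If $L(M)$ does not have rate $k:l$, the languages differ. Otherwise we have two grammars of the same rate. Read a rule $A\to xBz$ as a transition from $A$ to $B$ on the symbol $(x,z)$, and a rule $A\to w$ as a transition to a final state on the symbol $w$. Every string has a unique folding, so the grammars are equivalent iff these finite automata are. When the languages differ, a witness is found by enumeration. ∎

Theorem 5 is not an instance of the equivalence problem for DPDAs, because even linear languages, such as the palindromes, need not be deterministic. It shows that a teacher who holds any DPDA can effectively answer the equivalence queries of a learner whose hypotheses are even linear grammars.

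## References

[1] V. Amar, G. Putzolu. On a Family of Linear Grammars. *Information and Control* 7, pp 283-291. 1964.

[2] V. Amar, G. Putzolu. Generalizations of Regular Events. *Information and Control* 8, pp 56-63. 1965.

[3] J. P. Bell, D. Smertnig. Computing the Linear Hull: Deciding Deterministic? and Unambiguous? for Weighted Automata over Fields. *Proceedings of LICS*. 2023. arXiv:2209.02260.

[4] P. Bergsträßer, M. Ganardi. Revisiting Membership Problems in Subclasses of Rational Relations. *Proceedings of LICS*. 2023. arXiv:2304.11034.

[5] J. R. Büchi. Regular Canonical Systems. *Archiv für mathematische Logik und Grundlagenforschung* 6, pp 91-111. 1964.

[6] N. Chomsky. On Certain Formal Properties of Grammars. *Information and Control* 2, pp 137-167. 1959.

[7] S. A. Greibach. Linearity Is Polynomially Decidable for Realtime Pushdown Store Automata. *Information and Control* 42, pp 27-37. 1979.

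[8] T. Harju, J. Karhumäki. The Equivalence Problem of Multitape Finite Automata. *Theoretical Computer Science* 78, pp 347-355. 1991.

[9] M. Holzer, K.-J. Lange. On the Complexities of Linear LL(1) and LR(1) Grammars. *Proceedings of FCT*. 1993.

[10] J. Hopcroft, J. Ullman. *Introduction to Automata Theory, Languages and Computation.* Addison-Wesley. 1979.

[11] B. H. Neumann. On Ordered Division Rings. *Transactions of the American Mathematical Society* 66, pp 202-252. 1949.

[12] A. L. Semenov. Regularity of Languages k-Linear for Various k. *Doklady Akademii Nauk SSSR* 215. 1974.

[13] J. M. Sempere, P. García. A Characterization of Even Linear Languages and Its Application to the Learning Problem. *Proceedings of ICGI*. 1994.

[14] G. Sénizergues. L(A)=L(B)? Decidability Results from Complete Formal Systems. *Theoretical Computer Science* 251, pp 1-166. 2001.

[15] R. E. Stearns. A Regularity Test for Pushdown Machines. *Information and Control* 11, pp 323-340. 1967.

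[16] Y. Takada. Grammatical Inference for Even Linear Languages Based on Control Sets. *Information Processing Letters* 28, pp 193-199. 1988.

[17] L. G. Valiant. Regularity and Related Problems for Deterministic Pushdown Automata. *Journal of the ACM* 22, pp 1-10. 1975.
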